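# Prescribing the missing minimizers: existence of $k$-centra in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-centrum of a finite subset $A$ of a real Banach space minimizes the average of the $k$ largest distances to $A$. Papini and Puerto proved that $k$-centra always exist in dual spaces and in $c_0$, and noted that they may be missing elsewhere. We find all the implications between the statements "every $n$-point subset of $X$ has a $k$-centrum" ($n\ge3$, $1\le k\le n$). They are generated by two rules: the cases $k=1$ and $k=2$ are equivalent, and, for $k<n$, existence for $n+1$ points implies existence for $n$ points. Every behaviour compatible with these rules occurs after an arbitrarily small change of the norm of $c_0$, or of $\ell_1$. We also determine the possible sets of values of $k$ when repeated points are allowed, and when a single set $A$ is fixed.

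## 1. Introduction

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. For $A=\{a_1,\dots,a_n\}\subset X$ and $1\le k\le n$, let $r_k(A,x)$ be the average of the $k$ largest of the numbers $\|x-a_i\|$, and put

$$r_k(A)=\inf_{x\in X}r_k(A,x),\qquad s_k(A)=\{x\in X:\ r_k(A,x)=r_k(A)\}.$$

The elements of $s_k(A)$ are the *$k$-centra* of $A$. They are the Chebyshev centers when $k=1$ and the medians when $k=n$. The same definitions apply to a *list*, that is, a finite sequence in which points may be repeated.

Papini and Puerto [6, Proposition 2.3 and Theorem 2.1] proved that $s_k(A)$ is always nonempty in dual spaces and in $c_0$. To record how this can fail, we set

$$E(X)=\{(k,n):\ n\ge3,\ 1\le k\le n,\ s_k(A)=\emptyset\text{ for some }n\text{-point set }A\subset X\}.$$

Many examples with $E(X)\neq\emptyset$ are known. Konyagin [4] renormed every nonreflexive space so that some three-point set has no center. Veselý treated generalized centers in [8], and showed in [10] that norms of Konyagin's kind are dense. Borodin [2] constructed $n$ points without a median for each $n\ge3$, and Kadets [3] obtained sets without a median by renorming an arbitrary nonreflexive space. There are also four-point sets with a center and no median, and the other way round (see [6, Remark 2.4] and [5]). These results exhibit particular bad sets, whereas determining $E(X)$ requires control of all finite sets at once. In hyperplanes of $c_0$ such control is available for centers: if three-point sets have them, then so do all bounded sets [11].

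Here we determine which sets occur as $E(X)$. Call a set $E$ of pairs $(k,n)$, $n\ge3$, $1\le k\le n$, *admissible* if

- **(E1)** $(1,n)\in E$ if and only if $(2,n)\in E$;
- **(E2)** $(k,n)\in E$ and $k<n$ imply $(k,n+1)\in E$.

We prove that the sets $E(X)$ are exactly the admissible ones, and that each is realized by norms arbitrarily close to the usual norms of $c_0$ and $\ell_1$ (Theorem 4.1). For example, centers and medians may exist for all finite sets while every pair with $3\le k<n$ belongs to $E(X)$. For lists, divisibility gives a further constraint (Theorem 4.2). For a single set, the only constraint is the equivalence of $k=1$ and $k=2$ (Theorem 4.3).

Destroying a minimizer by adding to the unit ball a sequence without weak cluster points is a familiar device from the renormings cited above. The new step is to replace the points of the sequence by thin discs, which restore a minimizer in every configuration except the prescribed ones. Theorem 4.1 contradicts a statement of the preprint [12]; see Remark 5.2.

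## 2. Preliminary results

We begin with the necessary conditions. The first part of the proof is the argument of [6, Theorem 3.2].

**Proposition 2.1.** *A set or list $A$ with at least two entries has a $1$-centrum if and only if it has a $2$-centrum. Moreover, $E(X)$ is admissible for every $X$.*

**Proof.** Let $d_1\ge d_2$ be the two largest distances from $x$ to $A$. Moving $x$ by $(d_1-d_2)/2$ towards a farthest point gives $x'$ with $r_1(A,x')\le r_2(A,x)\le r_1(A,x)$. Hence $r_1(A)=r_2(A)$, and one infimum is attained if and only if the other is. This gives (E1).

Let $A$ be an $n$-point set with $s_k(A)=\emptyset$, $k<n$. After relabelling, there is a minimizing sequence $(x_m)$ with $\|x_m-a_1\|\ge\dots\ge\|x_m-a_n\|$ for all $m$. Take $b\notin A$ on the segment $[a_{n-1},a_n]$, and let $F=A\cup\{b\}$. Since $\|x_m-b\|\le\|x_m-a_k\|$, we have $r_k(F,x_m)=r_k(A,x_m)$. Also $r_k(F,\cdot)\ge r_k(A,\cdot)$. Thus $r_k(F)=r_k(A)$ and $s_k(F)\subset s_k(A)=\emptyset$, which proves (E2). □

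A missing $k$-centrum can be found in the bidual, together with a certificate of optimality in $X^*$.

**Proposition 2.2.** *Suppose that the list $A=(b_1,\dots,b_N)$ has no $k$-centrum. Then there are $z\in X^{**}\setminus X$ with $r_k(A,z)=r_k(A)$, numbers $W_i\in[0,1]$ with sum $k$, and, for each $i$ with $W_i>0$, a functional $f_i\in X^*$, such that*

$$\|f_i\|=1,\qquad f_i(z-b_i)=\|z-b_i\|,\qquad \sum_{W_i>0}W_if_i=0,\tag{1}$$

$$W_i>0\ \text{ and }\ W_l<1\quad\Longrightarrow\quad\|z-b_l\|\le\|z-b_i\|.\tag{2}$$

**Proof.** Norm $X^N$ by the sum of the $k$ largest norms of the entries. The distance from $(-b_1,\dots,-b_N)$ to the diagonal is $kr_k(A)$. By the Hahn–Banach theorem there is a functional $(\phi_1,\dots,\phi_N)$ of norm at most one with $\sum\phi_i=0$ and $-\sum\phi_i(b_i)=kr_k(A)$. The numbers $W_i=\|\phi_i\|$ satisfy $W_i\le1$ and $\sum W_i\le k$.

Let $z$ be a weak\* cluster point of a minimizing sequence. Then $r_k(A,z)\le r_k(A)$, so $z\notin X$, and the numbers $R_i=\|z-b_i\|$ are positive. We have

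$$kr_k(A)=\sum\phi_i(z-b_i)\le\sum W_iR_i\le kr_k(A,z)\le kr_k(A).$$

So equality holds throughout, and (1) holds with $f_i=\phi_i/W_i$. Moreover, $W$ maximizes $\sum W_iR_i$ subject to $0\le W_i\le1$ and $\sum W_i\le k$. This gives $\sum W_i=k$ and (2). □

We need two more facts, the first of which is standard.

**Lemma 2.1.** *Let $K_1,K_2,\dots$ be nonempty weak\* compact convex subsets of a dual space whose union $K$ is weak\* compact. Then each point of the weak\* closed convex hull of $K$ has the form $\sum\lambda_m\xi_m$, with $\xi_m\in K_m$, $\lambda_m\ge0$ and $\sum\lambda_m=1$.*

**Proof.** The point is the barycenter of a Radon probability on $K$ [7, Section 1]. Restrict this measure to the sets $K_m\setminus\bigcup_{l<m}K_l$, and take the barycenters of the nonzero restrictions after normalizing them. □

**Lemma 2.2.** *Let $n\ge3$, and let $w\in(0,\infty)^n$ satisfy*

$$w_j<\sum_{l\ne j}w_l\qquad(1\le j\le n).\tag{3}$$

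*In $\ell_1^d$, and also in $\ell_\infty^d$, for a suitable $d$, there are unit vectors $v_1,\dots,v_n$ and norm-one functionals $g_1,\dots,g_n$ such that*

$$g_j(v_j)=1,\qquad -1<g_j(v_l)<0\quad(l\ne j),$$

*and $\sum c_jg_j=0$ if and only if $c$ is a multiple of $w$.*

**Proof.** Normalize so that $\sum w_j=2$; then $0<w_j<1$. In $\ell_1^n$, let $(v_j)$ be the unit vector basis, and put $g_j(v_j)=1$ and $g_j(v_l)=-w_l/(2-w_l)$ for $l\ne j$.

For the second case, observe that $w$ lies in the relative interior of the polytope $\{t\in[0,1]^n:\sum t_j=2\}$, whose vertices are the indicators of pairs. Hence $w_j=\sum_{l\ne j}q_{jl}$ with $q_{jl}=q_{lj}>0$. Let $e_{jl}$ and $e^*_{jl}$ ($j<l$) be the unit vectors and coordinate functionals of $\ell_\infty^d$, $d=\binom n2$. Put $e_{lj}=-e_{jl}$, $e^*_{lj}=-e^*_{jl}$, and

$$v_j=\sum_{l\ne j}e_{jl},\qquad g_j=\frac1{w_j}\sum_{l\ne j}q_{jl}e^*_{jl}.$$

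Then $g_j(v_j)=1$ and $g_j(v_l)=-q_{jl}/w_j\in(-1,0)$ for $l\neq j$.

In both cases $\sum w_jg_j=0$. If $\sum c_jg_j=0$, subtract a multiple of $w$ so that $c\ge0$ and $c_l=0$ for some $l$. Evaluation at $v_l$ then gives $c=0$. □

Finally, a space $Y$ belongs to Veselý's class (GC) if every finite family of closed balls with centers in $Y$ which has a common point in $Y^{**}$ has one in $Y$ (see [9, Theorem 2.7]).

## 3. A general renorming result

A *pattern* of length $n\ge3$ is a pair $(w,h)$, where $w\in(0,\infty)^n$ satisfies (3) and $h\in\{0,\dots,n-1\}$. Up to a factor, $w$ will give the weights in (1), and $h$ will be the number of points lying farther from $z$ than the others.

**Theorem 3.1.** *Let $Y$ be a separable space in (GC), possibly $\{0\}$. Let $Z$ be $c_0$ or $\ell_1$, let $\|\cdot\|_0$ be the norm of $X=Y\oplus_1Z$, and let $\eta>0$. Given a nonempty, at most countable family of patterns, there is a norm on $X$ with*

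$$(1+\eta)^{-1}\|x\|_0\le\|x\|\le(1+\eta)\|x\|_0\qquad(x\in X),\tag{4}$$

*and each pattern $(w,h)$ of length $n$ in the family has an associated $n$-point set $\{a_1,\dots,a_n\}\subset X$, such that the following hold.*

(i) *If $w_j\le1$ for all $j$, with equality for $j\le h$, and $k=\sum w_j$ is an integer, then the associated set has no $k$-centrum.*

(ii) *If a list $A$ has no $k$-centrum, then there are a pattern $(w,h)$ of the family, $c\in X$, $t\ne0$ and $\lambda>0$ such that*

$$k=\lambda\sum_jw_j,\qquad \nu_j\ge\lambda w_j\quad(1\le j\le n),\qquad \nu_j=\lambda w_j\quad(j\le h),\tag{5}$$

*where $\nu_j$ is the number of times that $c+ta_j$ occurs in $A$. If $h=n-1$, then $A$ contains no points other than the $c+ta_j$.*

We first construct the norm, and then prove the theorem through four lemmas.

Index the patterns by positive integers $p$. Fix $0<\delta\le\min\{1/10,\eta/5\}$ and put $\delta_p=2^{-p}\delta$. Realize $Z$ as $c_0(I)$ or $\ell_1(I)$, with unit vectors $e_\gamma$, where $I$ is a disjoint union of blocks $I_p=J_p\cup M_p$. Here $J_p$ has $d$ elements, with $d$ given by Lemma 2.2 for the $p$th pattern, and $M_p=\{(p,m):m\ge1\}$. We omit the index $p$ when only one block is involved.

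Take the vectors and functionals of Lemma 2.2 on the coordinates $J_p$. Multiply the vectors and divide the functionals by $1+\delta_p$, keeping the names $v_j$ and $g_j$. Put

$$\rho_j=\begin{cases}2/\delta_p,&j\le h,\\ 1/\delta_p,&j>h\text{ and }h<n-1,\\ 1,&j=n\text{ and }h=n-1,\end{cases}\qquad\qquad a_j=-\rho_jv_j.$$

The points $a_j$ are distinct, since $g_j(a_j)<0<g_j(a_l)$ for $l\ne j$. For $m\ge1$ let

$$y_m=(1+\delta_p)\sum_{l<m}e_{(p,l)}\quad(Z=c_0),\qquad y_m=(1+\delta_p)e_{(p,m)}-v_n\quad(Z=\ell_1).$$

Extend $g_j$ to $X$ by requiring that it vanish on $Y$, on the other blocks and on all the $y_m$. In both cases $\|g_j\|_0=(1+\delta_p)^{-1}$, and the linear relations among the $g_j$ are unchanged. Set

$$u_{j,m}=\frac{y_m-a_j}{\rho_j}=v_j+\frac{y_m}{\rho_j}.$$

Since $\rho_j\ge1/\delta_p$ for $j<n$ and $\rho_n\ge1$, we have $\|u_{j,m}\|_0\le1+4\delta_p$.

Let $\theta_p=\max_{l\ne j}|g_j(v_l)|<1$. Choose numbers $\varepsilon_\gamma>0$ with

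$$\sum_{\gamma\in I_p}\varepsilon_\gamma<\min\{\delta_p^2,\,1-\theta_p\},$$

and write $\varepsilon_m$ for $\varepsilon_{(p,m)}$. Let $U$ be the unit ball of $Z$ for the auxiliary norm

$$|x|=\sup_\gamma|x(\gamma)|+\Big(\sum_\gamma\varepsilon_\gamma x(\gamma)^2\Big)^{1/2}\quad(Z=c_0),\qquad |x|=\sum_\gamma(1-\varepsilon_\gamma)|x(\gamma)|\quad(Z=\ell_1).$$

In both cases $\sup_Ug_j\le[(1+\delta_p)(1-\delta_p^2)]^{-1}<1$.

Since $X$ is separable, there is a compact convex symmetric set $C_j\subset\{x\in\ker g_j:\|x\|_0\le1\}$ whose span is dense in $\ker g_j$. The discs mentioned in the introduction are

$$D_{j,m}=(1-\varepsilon_m^2)\,u_{j,m}+\varepsilon_mC_j.$$

Their width $\varepsilon_m$ is of larger order than the shrinking $\varepsilon_m^2$.

We define $\|\cdot\|$ to be the norm whose unit ball $B$ is the closed convex hull of the original ball $B_Y$, of $U$, and of the sets $\pm D_{j,m}$ of all blocks. The set $B$ lies between the $\|\cdot\|_0$-balls of radii $(1+\delta)^{-1}$ and $1+5\delta$, so (4) holds.

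We now pass to $X^{**}=Y^{**}\oplus Z^{**}$. Let $B^{**}$ and $U^{**}$ be the weak\* closures of $B$ and $U$.

- If $Z=c_0$, then $Z^{**}=\ell_\infty(I)$, and the bidual of the norm $|\cdot|$ is given by the same formula. Put $L_p=\{(1+\delta_p)\mathbf 1_{M_p}\}$.
- If $Z=\ell_1$, then $Z^{**}$ consists of the Radon measures on $\beta I$. With $I^*=\beta I\setminus I$, the bidual norm is $|\xi|=\sum_\gamma(1-\varepsilon_\gamma)|\xi(\{\gamma\})|+\|\xi|_{I^*}\|$. Let $M_p^*=\overline{M_p}\cap I^*$, and let $L_p$ consist of the points $(1+\delta_p)\pi-v_n$, where $\pi$ is a Radon probability on $M_p^*$.

In both cases $L_p$ is the weak\* closed convex hull of the cluster points of $(y_m)$. It is disjoint from $X$, and its points are distinct modulo $X$. Put

$$G_j=v_j+\rho_j^{-1}L_p\subset B^{**}.$$

Let $\Lambda_p$ be the functional on $X^{**}$ which vanishes on $Y^{**}$ and, on $Z^{**}$, is $(1+\delta_p)^{-1}$ times the limit along a fixed free ultrafilter on $M_p$ (for $c_0$) or the measure of $M_p^*$ (for $\ell_1$). It vanishes on $X$ and on $L_{p'}$ for $p'\ne p$, equals $1$ on $L_p$, and is less than $1$ on $U^{**}$.

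The sets $B_{Y^{**}}$, $U^{**}$, and the sets $\pm D_{j,m}$, $\pm G_j$ of all blocks will be called *pieces*.

**Lemma 3.1.** *Every $\xi\in B^{**}$ is a countable convex combination of points, one from each piece. If a bounded functional on $X^{**}$ is at most $1$ on all pieces and equals $1$ at $\xi$, then it equals $1$ at each of these points having a positive coefficient.*

**Proof.** The second assertion follows from the first. For the first, by Lemma 2.1, it suffices to show that the union of the pieces is weak\* closed. A convergent net in the union has a subnet of one of three kinds.

If the subnet stays in one piece, so does its limit. If it runs through $\pm D_{j,m}$ with the block, the sign and $j$ fixed and $m\to\infty$, then its limit lies in $\pm G_j$. Otherwise $p\to\infty$. In this case, up to errors tending to zero in norm, its terms belong to $Z^{**}$, come from the $p$th block, and have original norm at most $1+4\delta_p$. The limit is then $0$ if $Z=c_0$, and belongs to $B_{Z^{**}}\subset U^{**}$ if $Z=\ell_1$. □

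**Lemma 3.2.** *In each block the following hold.*

(a) *$\|g_j\|=1$ and $\{\xi\in B^{**}:g_j(\xi)=1\}=G_j$. In particular $\|\zeta-a_j\|=\rho_j$ for $\zeta\in L_p$.*

(b) *$\|y_m-a_j\|\to\rho_j$, but $\sum_jw_j\|x-a_j\|>\sum_jw_j\rho_j$ for every $x\in X$.*

(c) *If $h=n-1$, $\zeta\in L_p$, $x\in X$ and $\|\zeta-x\|\le\rho_n$, then $x=a_n$.*

**Proof.** (a) The functional $g_j$ equals $\pm1$ on $\pm G_j$ and $\pm(1-\varepsilon_m^2)$ on $\pm D_{j,m}$. For $l\ne j$ its modulus is at most $\theta_p$ on $G_l$ and at most $\theta_p+\varepsilon_m<1$ on $D_{l,m}$. It is less than $1$ on $B_{Y^{**}}$, on $U^{**}$ and on the pieces of the other blocks. Now apply Lemma 3.1.

(b) We have $1=g_j(u_{j,m})\le\|u_{j,m}\|\le(1-\varepsilon_m^2)^{-1}$, which gives the limit. Since $G_j\cap X=\emptyset$, part (a) shows that $g_j(x)<\|x\|$ for every nonzero $x\in X$. Therefore

$$\sum w_j\|x-a_j\|>\sum w_jg_j(x-a_j)=\sum w_j\rho_j.$$

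(c) Here $\rho_n=1<\rho_j$ for $j<n$. So $\Lambda_p$ equals $1$ on $G_n$ and is less than $1$ on all other pieces. Since $\Lambda_p(\zeta-x)=1$, Lemma 3.1 gives $\zeta-x=v_n+\zeta'$ with $\zeta'\in L_p$. Then $\zeta'=\zeta$, and $x=-v_n=a_n$. □

The next lemma shows that the summand $Y$ causes no failure of existence.

**Lemma 3.3.** *If $z\in Y^{**}\oplus Z$ and $b_1,\dots,b_N\in X$, then some $x\in X$ satisfies $\|x-b_i\|\le\|z-b_i\|$ for all $i$.*

**Proof.** Let $R_i=\|z-b_i\|$. All pieces other than $B_{Y^{**}}$ lie in $Y\oplus Z^{**}$. So by Lemma 3.1 there are $\lambda_i\in[0,1]$ and $\xi_i\in Y\oplus Z^{**}$ with

$$\|\xi_i\|\le(1-\lambda_i)R_i,\qquad z-b_i-\xi_i\in\lambda_iR_iB_{Y^{**}}.$$

Comparing the components in $Z^{**}$, we see that $\xi_i\in X$.

Write $z=y^{**}+z_0$ with $y^{**}\in Y^{**}$ and $z_0\in Z$. The points $c_i=b_i+\xi_i-z_0$ belong to $Y$, and $y^{**}-c_i\in\lambda_iR_iB_{Y^{**}}$. By (GC) there is $y\in Y$ with $y-c_i\in\lambda_iR_iB_Y$ for all $i$. For $x=y+z_0$ we obtain $\|x-b_i\|=\|(y-c_i)+\xi_i\|\le R_i$. □

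For the remaining points $z$, we compare the functionals in (1) along one of the sequences $(y_m)$.

**Lemma 3.4.** *Let $z\in X^{**}\setminus(Y^{**}\oplus Z)$, and suppose that (1) holds for a nonempty finite family of points $b_i\in X$, functionals $f_i\in X^*$ and weights $W_i>0$. After changing the signs of $z$, of all $b_i$ and of all $f_i$ if necessary, there are a block $p$ and $\zeta_0\in L_p$ such that each $i$ satisfies one of the following conditions in that block:*

(α) *$f_i(v_j+\zeta_0/\rho_j)=1$ for some $j$;*

(β) *$\liminf_m f_i(\zeta_0-y_m)/\varepsilon_m>0$.*

**Proof.** Let $z'\notin Z$ be the component of $z$ in $Z^{**}$, and put $\psi_i(\gamma)=f_i(e_\gamma)$. Then $\sum W_i\psi_i=0$. Apply Lemma 3.1 to $(z-b_i)/\|z-b_i\|$. For each $i$ it gives

$$z'\equiv t_i\xi_i+\sum_{p,j}\big(\sigma^p_{ij}\zeta^p_{ij}-\tilde\sigma^p_{ij}\tilde\zeta^p_{ij}\big)\pmod Z,\tag{6}$$

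with nonnegative summable coefficients, $\xi_i\in U^{**}$ and $\zeta^p_{ij},\tilde\zeta^p_{ij}\in L_p$. Moreover, $f_i(\xi_i)=1$ if $t_i>0$, and $f_i(v_j+\zeta^p_{ij}/\rho_j)=1$ in block $p$ if $\sigma^p_{ij}>0$.

*Case $Z=\ell_1$.* Since $U\subset B$, we have $|\psi_i(\gamma)|\le1-\varepsilon_\gamma$. Extend $\psi_i$ continuously to $\beta I$. The measure $\mu=z'|_{I^*}$ is nonzero, and we may assume that its positive part $\mu^+$ is nonzero. Let $\pi^p_{ij}$ be the probability defining $\zeta^p_{ij}$. By (6),

$$\mu^+\le t_i(\xi_i|_{I^*})^++\sum_{p,j}(1+\delta_p)\sigma^p_{ij}\pi^p_{ij}.\tag{7}$$

For $\omega\in M_p^*$, let $\zeta_\omega\in L_p$ correspond to the point mass at $\omega$.

If $t_i>0$, then $f_i(\xi_i)=1$ forces $\psi_i=1$ almost everywhere for $(\xi_i|_{I^*})^+$. If $\sigma^p_{ij}>0$, then $f_i(v_j+\zeta_\omega/\rho_j)=1$ for $\pi^p_{ij}$-almost every $\omega$, because $f_i\le1$ on $G_j$. By (7), we can therefore choose one $\omega\in I^*$ such that, for every $i$, either $\psi_i(\omega)=1$, or $\omega$ belongs to some $M_p^*$ and (α) holds with $\zeta_0=\zeta_\omega$.

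The first alternative cannot hold for all $i$. Hence $\omega\in M_p^*$ for some $p$, which is unique. Put $\zeta_0=\zeta_\omega$. If $\psi_i(\omega)=1$, then

$$f_i(\zeta_0-y_m)=(1+\delta_p)\big(1-\psi_i(p,m)\big)\ge\varepsilon_m,$$

so (β) holds.

*Case $Z=c_0$.* Now (6) reads

$$z'\equiv t_i\xi_i+\sum_pc_{ip}\mathbf 1_{M_p}\pmod{c_0(I)},\qquad\sum_p|c_{ip}|<\infty,\tag{8}$$

and $c_{ip}>0$ implies (α) in block $p$.

Suppose that $t_i>0$. Then $\psi_i\in\ell_1(I)$ is a subgradient of $|\cdot|$ at $\xi_i\ne0$. The second summand of this norm is differentiable at $\xi_i$. Hence

$$\psi_i(\gamma)=\varphi_i(\gamma)+\kappa_i\varepsilon_\gamma\xi_i(\gamma),$$

where $\kappa_i>0$ and $\varphi_i\in\ell_1(I)$ is a subgradient of the supremum norm at $\xi_i$. The function $\varphi_i$ can be positive only where $\xi_i=\|\xi_i\|_\infty$, and negative only where $\xi_i=-\|\xi_i\|_\infty$. Consequently

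$$\xi_i(\gamma)>\xi_i(\gamma')\ \Longrightarrow\ \psi_i(\gamma)/\varepsilon_\gamma>\psi_i(\gamma')/\varepsilon_{\gamma'},\tag{9}$$

$$\xi_i(\gamma)>0\ \Longrightarrow\ \psi_i(\gamma)\ge\kappa_i\varepsilon_\gamma\xi_i(\gamma).\tag{10}$$

We claim that $z_p=\lim_mz'(p,m)$ exists for every $p$. Otherwise choose $\gamma,\gamma'$ far out in $M_p$, at which $z'$ is close to its upper and lower limit respectively. By (8), $t_i\xi_i(\gamma)>t_i\xi_i(\gamma')$ for all $i$. Then (9) contradicts $\sum W_i\psi_i=0$.

Next, some $z_p$ is nonzero. Otherwise, since $z'\notin c_0(I)$, there are, after a change of sign, indices $\gamma_1,\gamma_2,\dots$ in distinct blocks with $\inf_lz'(\gamma_l)>0$. By (8), $t_i\xi_i(\gamma_l)>0$ for all $i$ when $l$ is large. Then (10) gives $\psi_i(\gamma_l)>0$ for all $i$, again a contradiction.

So we may assume that $z_p>0$ for some $p$. Let $\zeta_0$ be the point of $L_p$. If $c_{ip}>0$, then (α) holds. If $c_{ip}\le0$, then $t_i\xi_i(p,m)\to z_p-c_{ip}>0$. By (10) there is $\kappa>0$ with $\psi_i(p,m)\ge\kappa\varepsilon_m$ for all large $m$. For these $m$,

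$$f_i(\zeta_0-y_m)=(1+\delta_p)\sum_{l\ge m}\psi_i(p,l)\ge\kappa\varepsilon_m,$$

so (β) holds. □

**Proof of Theorem 3.1.** (i) Let $A=\{a_1,\dots,a_n\}$. The assumptions on $w$ show that $\sum w_j\rho_j$ is the sum of the $k$ largest $\rho_j$. By Lemma 3.2(b), for every $x\in X$,

$$kr_k(A,x)\ge\sum w_j\|x-a_j\|>\sum w_j\rho_j=\lim_mkr_k(A,y_m).$$

(ii) Let $A=(b_1,\dots,b_N)$, and take $z$, $W_i$, $f_i$ from Proposition 2.2. Call $i$ *active* if $W_i>0$. By Lemma 3.3, $z\notin Y^{**}\oplus Z$. Apply Lemma 3.4 to the active indices. The change of sign allowed there only changes the signs of $c$ and $t$ in the conclusion, so we may ignore it.

Suppose that $i$ satisfies (α), with $j=j(i)$, and let $\tau_i=\max_{C_j}f_i\ge0$. Since $D_{j,m}\subset B$,

$$(1-\varepsilon_m^2)f_i(u_{j,m})+\varepsilon_m\tau_i\le1.$$

As $\|u_{j,m}\|\le2$, this yields

$$\frac{f_i(\zeta_0-y_m)}{\rho_j}=1-f_i(u_{j,m})\ge\varepsilon_m\tau_i-2\varepsilon_m^2.$$

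Thus $\liminf_mf_i(\zeta_0-y_m)/\varepsilon_m\ge\rho_j\tau_i\ge0$.

On the other hand, $\sum W_if_i(\zeta_0-y_m)=0$ for every $m$. It follows that no active index satisfies (β), and that $\tau_i=0$ for every active $i$. So $f_i$ vanishes on $C_{j(i)}$, hence on $\ker g_{j(i)}$, and (α) gives

$$f_i=g_{j(i)}.$$

By (1) and Lemma 2.2 there is $\lambda>0$ such that

$$\sum_{i:\,j(i)=j}W_i=\lambda w_j\qquad(1\le j\le n).\tag{11}$$

By Lemma 3.2(a), $z-b_i$ is a positive multiple of $\zeta_i-a_{j(i)}$ for some $\zeta_i\in L_p$. Applying $\Lambda_p$ shows that the factor is $t=\Lambda_p(z)$, independently of $i$. The $\zeta_i$ are then congruent modulo $X$, so they are all equal to one point $\zeta$. With $c=z-t\zeta$ we obtain $c\in X$ and

$$b_i=c+ta_{j(i)},\qquad\|z-b_i\|=t\rho_{j(i)}\qquad(i\text{ active}).$$

Since $W_i\le1$ and $\sum W_i=k$, (11) gives the first two assertions of (5).

By (11), some active index has $j(i)=n$. So (2) shows that $W_l=1$ whenever $\|z-b_l\|>t\rho_n$. This applies to every occurrence of $c+ta_j$ with $j\le h$, and (11) gives $\nu_j=\lambda w_j$ for these $j$.

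Finally, let $h=n-1$, and let $l$ be inactive. By (2), $\|\zeta-(b_l-c)/t\|\le\rho_n$. Lemma 3.2(c) then gives $b_l=c+ta_n$. □

## 4. Existence results for $k$-centra

We can now show that Proposition 2.1 is best possible.

**Theorem 4.1.** *A set $E$ equals $E(X)$ for some Banach space $X$ if and only if it is admissible. If $E$ is admissible, $Y$ is a separable space in (GC), $Z$ is $c_0$ or $\ell_1$, and $\eta>0$, then one can take for $X$ the space $Y\oplus_1Z$ with a norm satisfying (4).*

**Proof.** Necessity is Proposition 2.1. If $E=\emptyset$, apply Theorem 3.1 to the single pattern $w=(1,\sqrt2,1)$, $h=2$. Since $\lambda$ and $\lambda\sqrt2$ cannot both be positive integers, (5) is impossible. So every list has all its $k$-centra.

Now let $E\ne\emptyset$ be admissible. To each $(k,n)\in E$ with $k\ge2$ assign a pattern of length $n$, as follows:

$$\begin{array}{lll}
k=2: & w=\Big(\dfrac34,\dfrac5{4(n-1)},\dots,\dfrac5{4(n-1)}\Big), & h=0;\\[3mm]
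3\le k<n: & w=\Big(1,\dfrac{k-1}{n-1},\dots,\dfrac{k-1}{n-1}\Big), & h=1;\\[3mm]
k=n: & w=(1,\dots,1), & h=n-1.
\end{array}$$

In each case $\sum w_j=k$ and $w_j<k/2$, so (3) holds. Apply Theorem 3.1 to this family. Part (i) and Proposition 2.1 give $E\subset E(X)$.

Conversely, suppose that an $N$-point set has no $k'$-centrum. Let $(k,n)\in E$ correspond to the pattern given by part (ii). The points of the set are distinct, so $\nu_j=1$ for all $j$, and $N\ge n$.

If $k=2$, then $3\lambda/4\le1$, so $k'=2\lambda\le8/3$. Thus $k'\in\{1,2\}$, and $(k',N)\in E$ by (E1) and (E2).

If $3\le k<n$, then $\lambda=\nu_1=1$. Thus $k'=k$, and $(k',N)\in E$ by (E2).

If $k=n$, then again $\lambda=1$ and $k'=n$. Since $h=n-1$, we also have $N=n$. Thus $(k',N)\in E$. □

For lists, let $K(X)$ be the set of all $k\ge1$ such that every list in $X$ of length at least $k$ has a $k$-centrum.

**Theorem 4.2.** *A set $K$ of positive integers equals $K(X)$ for some Banach space $X$ if and only if either $K$ is empty, or $K$ contains $2$ and all divisors of its elements. The space $X$ can be chosen as in Theorem 4.1.*

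**Proof.** If $A'$ is obtained by repeating each entry of $A$ exactly $m$ times, then $r_{mk}(A',\cdot)=r_k(A,\cdot)$. Hence $K(X)$ is closed under taking divisors. If it is nonempty it contains $1$, and so it contains $2$ by Proposition 2.1.

For the converse, the set of all positive integers was obtained in the first paragraph of the previous proof. The empty set is obtained from any space with $(2,3)\in E(X)$.

In the remaining case, every $n\notin K$ is at least $3$. Apply Theorem 3.1 to the patterns $w=(1,\dots,1)$, $h=n-1$, of all lengths $n\notin K$. Part (i) gives $K(X)\subset K$. If $k\notin K(X)$, then (5) gives $k=\nu_1n$ for some $n\notin K$, and hence $k\notin K$. □

**Corollary 4.1.** *Let $Y$ be $C[0,1]$, $L_1[0,1]$, or a nonreflexive space with an unconditional basis. Then each set $E$ in Theorem 4.1, and each set $K$ in Theorem 4.2, is realized by an equivalent norm on $Y$.*

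**Proof.** Each of these spaces has a complemented subspace isomorphic to $Z=c_0$ or $Z=\ell_1$; for unconditional bases this is James's theorem (see [1, Section 3.3]). Hence $Y\cong Y\oplus Z$. It remains to check that $Y$ belongs to (GC) under some equivalent norm.

In $C[0,1]$, if the balls with centers $b_i$ and radii $R_i$ meet in the bidual, they all contain $\max_i(b_i-R_i)$. The space $L_1[0,1]$ is norm-one complemented in its bidual.

In the last case, renorm so that the basis is $1$-unconditional. Given $z\in Y^{**}$ and $b_1,\dots,b_N\in Y$, replace the $l$th coordinate of $z$ by the nearest point of $[\min_ib_i(l),\max_ib_i(l)]$. The resulting coordinates define $x\in Y$, and $\|x-b_i\|\le\|z-b_i\|$ for all $i$. □

If only one set is to be controlled, nonreflexivity is enough. The next result extends the four-point examples recalled in the introduction to all possible combinations.

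**Theorem 4.3.** *Let $X$ be nonreflexive, let $n\ge3$, and let $K\subset\{1,\dots,n\}$ contain both or neither of $1$ and $2$. There are an equivalent norm on $X$ and an $n$-point set $A$ such that $s_k(A)\ne\emptyset$ exactly for $k\in K$.*

**Proof.** By Proposition 2.1 we need only consider $2\le k\le n$. In $\mathbb R^n$ put $w^2=(\frac34,\frac58,\frac58,0,\dots,0)$ and $\tau^2=0$. For $k\ge3$ put

$$w^k=e_1+\dots+e_k,\qquad\tau^k=\big(10(2-i)\big)_{i=1}^n-e_k+e_{k+1},$$

where $e_{n+1}=0$. For every $k$, the sum of the $k$ largest entries of $\tau^k$ is $\langle w^k,\tau^k\rangle$.

Let $\Delta_{kl}=\langle w^k,\tau^l-\tau^k\rangle/k$. We claim that $\Delta_{kl}>0$ for $l\ne k$. If $k,l\ge3$, it equals $1/k$. The other cases follow from $\langle w^k,\tau^k\rangle=5k(3-k)-1<0$ and $\langle w^2,\tau^k\rangle\ge5/8$, both valid for $k\ge3$.

Put $\rho^k_i=R+\tau^k_i$, where $R$ is large. Write $X=F\oplus X_0$, where $F$ has a basis $a_1,\dots,a_n,c_2,\dots,c_n$, and let $A=\{a_1,\dots,a_n\}$. Whenever $w^k_i>0$, define $f^k_i\in X^*$ to be zero on $X_0$, with

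$$f^k_i(a_i)=-\rho^k_i,\qquad f^k_i(a_j)=\frac{w^k_j\rho^k_j}{k-w^k_j}\quad(j\ne i),\qquad f^k_i(c_l)=\rho^l_i-\rho^k_i-\Delta_{kl}.$$

Then $\sum_iw^k_if^k_i=0$ and $f^k_i(c_l-a_i)=\rho^l_i-\Delta_{kl}$. For $j\ne i$ we have $|f^k_i(c_l-a_j)|\le\frac35R+O(1)$ as $R\to\infty$. So we can fix $R$ such that

$$f^k_i(c_k-a_i)=\rho^k_i>0,\qquad|f^k_i(c_l-a_j)|<\rho^l_j\quad\text{for }(l,j)\ne(k,i).\tag{12}$$

Since $X_0$ is nonreflexive, Šmulian's theorem gives a decreasing sequence of nonempty bounded closed convex subsets of $X_0$ with empty intersection. Choose $y_m$ in the $m$th set. Then $L=\bigcap_N\overline{\operatorname{co}}^{\,w^*}\{y_m:m\ge N\}$ is disjoint from $X$.

Let $B_0$ be a ball of $X$, centered at $0$, on which all $|f^k_i|\le1/2$. The new unit ball is the closed convex hull of $B_0$ and of the points

$$\pm\frac{c_l-a_j}{\rho^l_j}\quad(l\in K),\qquad\pm\Big(1-\frac1m\Big)\frac{c_l+y_m-a_j}{\rho^l_j}\quad(l\notin K,\ m\ge1),$$

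where $2\le l\le n$ and $1\le j\le n$. By (12), $\|f^k_i\|\le1$. Hence, for $x\in X$,

$$kr_k(A,x)\ge\sum_iw^k_i\|x-a_i\|\ge\sum_iw^k_if^k_i(x-a_i)=\langle w^k,\rho^k\rangle.\tag{13}$$

The last number is the sum of the $k$ largest entries of $\rho^k$. So this bound is attained at $c_k$ if $k\in K$, and it is approached along $c_k+y_m$ if $k\notin K$.

Let $k\notin K$. Apply Lemma 2.1 to the weak\* closure of $B_0$, the displayed points, and the sets $\pm(c_l+L-a_j)/\rho^l_j$ with $l\notin K$. Together with (12), it shows that on the bidual unit ball $f^k_i$ equals $1$ only on $(c_k+L-a_i)/\rho^k_i$. This set is disjoint from $X$. So $f^k_i$ does not attain its norm on $X$, the second inequality in (13) is strict, and $s_k(A)=\emptyset$. □

## 5. Concluding remarks

We end with some special cases, and with the limits of the construction.

**Remark 5.1.** The set $\{(k,n):3\le k<n\}$ is admissible. So the existence of all centers and all medians guarantees no $k$-centrum with $3\le k<n$.

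Every subset of $\{(n,n):n\ge3\}$ is admissible as well. So the existence of medians for all $n$-point sets is independent of the corresponding statements for the other values of $n$.

For $E=\{(n,n)\}$, Theorem 3.1(ii) gives more. In the resulting space there is, up to translations and nonzero scalar multiples, exactly one finite set lacking some $k$-centrum, and it lacks only its median.

**Remark 5.2.** The preprint [12, Theorem 0.6], which addresses [9, Problem 2.9], states that a space in which every finite set has a Chebyshev center belongs to (GC). By Proposition 2.2, every space in (GC) has $E(X)=\emptyset$. The case $E=\{(3,3)\}$ of Theorem 4.1 is therefore a counterexample to that statement.

**Remark 5.3.** Reflexive spaces have $E(X)=\emptyset$, so nonreflexivity cannot be dropped from Theorem 4.3 or Corollary 4.1. Theorem 3.1 uses a complemented copy of $c_0$ or $\ell_1$, through Lemma 3.4. We have not proved that every admissible set can be realized by renorming an arbitrary separable nonreflexive space. James's quasi-reflexive space is a natural test case.
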